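# Markov Chain Marginal Bootstrap With Many Parameters and Long Chains

Claude

*Autonomous unpublished manuscript*

He and Hu (2002) justified the Markov chain marginal bootstrap (MCMB) for regression M estimators when the dimension $p$ is fixed and the chain length is restricted. We let $p$ grow and the chain run indefinitely. For smooth convex losses, iid errors with subexponential scores, and well-conditioned designs with small entries and small leverages $h_i$, the mean squared distance between the chain and its autoregressive approximation is $O_P\{\log^2(2p)\sum h_i^2\}$, uniformly over all iterations after a short burn-in. This holds for the original algorithm if the loss is strongly convex. Other losses need a further design condition and a rule that discards very large draws. For sub-Gaussian designs, MCMB is then consistent for all but a vanishing fraction of the coefficients when $p=o(n/\log^{10}n)$. For balanced orthogonal designs with an intercept and $p=o(n^{3/5}/\log^2n)$, it is consistent for all contrasts exactly when either $p^2/n\to0$ or the score satisfies a moment identity. Maximum likelihood scores satisfy the identity. For fixed $p$, the results on chain length extend to nonsmooth losses.

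KEY WORDS: Bias; Confidence interval; Coordinate descent; Increasing dimension; Leverage; M estimator.

## 1. INTRODUCTION

The cost of bootstrapping an estimator rises quickly with the number of parameters, since every resample calls for a new fit. The Markov chain marginal bootstrap (MCMB) of He and Hu (2002) avoids refitting. It updates one coordinate at a time by solving a scalar equation with a resampled right side, and it reads confidence limits from the resulting chain.

Consider the linear model
$$Y_i=x_i'\beta+e_i,\qquad i=1,\dots,n,\tag{1}$$
with $\beta\in R^p$ and iid errors. Let $\hat\beta$ minimize $\sum_i\rho(Y_i-x_i'\theta)$ over $\theta$, where $\rho$ is convex with score $\psi=\rho'$. The main theorem of He and Hu says that, for smooth $\psi$, the chain is close in mean square to a stationary autoregression with the correct covariance. They gave companion results for $L_q$ and least absolute deviation regression.

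These theorems have two limitations. The dimension is fixed, although the method is meant for large $p$. Also, the approximation holds only up to an iteration that grows at a controlled rate with $n$. Their Section 5 leaves open how long the chain may be.

Later work has widened the scope of the algorithm. Kocherginsky, He, and Mu (2005) and Kocherginsky and He (2007) introduced transformations that reduce autocorrelation and accommodate more general estimating equations. Li (2007) treated longitudinal data. We know of no MCMB theory for increasing dimension or for chains of unlimited length.

Much more is known about the estimator and the ordinary residual bootstrap. Huber (1973) and Portnoy (1985) studied $\hat\beta$ as $p\to\infty$. Mammen (1989) obtained a stochastic expansion when the largest leverage $h$ satisfies $hn^{1/3}(\log n)^{2/3}\to0$, and showed that the residual bootstrap can succeed where the usual normal approximation fails. El Karoui and Purdom (2018) documented bootstrap failure when $p$ is proportional to $n$. None of these results applies to MCMB, whose iterates do not solve a resampled $p$-dimensional problem.

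We make three contributions.

1. We bound the error of the autoregressive approximation uniformly in time, for smooth scores and dimensions up to a logarithmic factor of $n$ (Theorem 1).
2. We answer the question on chain length. Smooth, strongly convex losses need no upper limit. With a bounded score, fixed $p$, and leverages of order $1/n$, any length $e^{o(n)}$ is admissible, whereas the algorithm can become undefined at exponential length. Discarding very large draws removes the limit (Theorem 2 and Section 2.5).
3. In a narrower range of dimensions we find the bias of the chain, and hence a necessary and sufficient condition for consistency (Theorem 3).

The main idea is to regard the difference between the chain and the autoregression as a perturbed coordinate descent on the original objective function. We control the perturbation, one observation at a time, by the dyadic decomposition used in the classical Rademacher–Menshov inequality. The descent argument is standard in optimization, where squared logarithms arising from triangular truncation are also familiar (Oswald 1994; Sun and Hong 2015).

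Section 2 gives the algorithm and the approximation theorems. Section 3 treats bias, sharpness, and maximum likelihood. Section 4 records what remains open, and the Appendix contains the proofs.

## 2. METHOD AND THEORY

The loss and the error distribution are fixed. The $n\times p$ design matrix $X$ is nonrandom and may change with $n$. Because MCMB is equivariant under rescaling of a covariate, we take the columns $v_1,\dots,v_p$ of $X$ to have unit length. **Throughout, the eigenvalues of $Q=X'X$ lie in $[1/\kappa,\kappa]$ for a fixed $\kappa$.**

Let $V$ be the column space of $X$ and $P$ the projection onto it. Put
$$h_i=P_{ii},\qquad h=\max_ih_i,\qquad H=\sum_ih_i^2 .$$
Then $p^2/n\le H\le ph$. We call the design *balanced* if $h=O(p/n)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Finally, $\sigma^2=E\psi(e)^2$, and $\gamma$ is the derivative of $E\psi(e+x)$ at $x=0$.

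### 2.1 The Algorithm

Let $r_i=Y_i-x_i'\hat\beta$ and $z_i=\psi(r_i)-\bar\psi$, where $\bar\psi$ is the average of the $\psi(r_i)$. Let $\hat\sigma^2=n^{-1}\sum z_i^2$. Choose a *screening level* $B=B_n\le\infty$, start from $\hat\beta^{(0)}=\hat\beta$, and perform the following sweep for $k=1,2,\dots$.

1. Draw $z^*_{ijk}$ independently from $\{z_1,\dots,z_n\}$, and set $s_{kj}=\sum_ix_{ij}z^*_{ijk}$ for $j=1,\dots,p$.
2. With $s_k=(s_{k1},\dots,s_{kp})'$, put $\tilde s_k=s_k$ if $|s_k|\le B$ and $\tilde s_k=0$ otherwise.
3. For $j=1,\dots,p$ in turn, solve
$$\sum_ix_{ij}\psi(Y_i-x_i'\theta)=\tilde s_{kj}\tag{2}$$
for $\theta_j$, holding the other coordinates at their latest values. Call the final vector $\hat\beta^{(k)}$.

If $\psi$ has jumps, a root is any point at which the left side of (2) meets or crosses the right side. The choice $B=\infty$ is the original algorithm. For bounded $\psi$, equation (2) need not have a root, so an infinite chain requires some safeguard (Remark 2).

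### 2.2 Asymptotic Validity

Write $P_*$ and $E_*$ for probability and expectation given the data. Let $A$ be the lower triangular part of $Q$, including the diagonal. Extend the iid sequence $s_k$ to all integers, and let $Z_k$ be the stationary solution of
$$AZ_k=-(Q-A)Z_{k-1}+s_k/\gamma .\tag{3}$$
This is the autoregression of He and Hu. Its covariance is $\hat\sigma^2\gamma^{-2}Q^{-1}$. For least squares without screening, $\hat\beta-\hat\beta^{(k)}$ obeys (3) exactly. In general we measure the discrepancy by
$$\Delta_k=E_*|X(\hat\beta-\hat\beta^{(k)}-Z_k)|^2,$$
which is equivalent to the quantity in their property (P4).

We always have $1\le\|A\|\le C\log(2p)$ (Lemma A.1). The norm is bounded if $p$ is fixed or if $Q$ has bounded absolute row sums. It equals one if the design has been orthogonalized, as Kocherginsky et al. (2005) recommended.

A *contrast* is a functional $u'\beta$, with $u=u_n$ nonrandom and $u'Q^{-1}u=1$. For a burn-in $k_n$ and a length $K_n$, we call MCMB *consistent for $u$* if
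$$\sup_x\Big|\frac1{K_n}\sum_{k=k_n+1}^{k_n+K_n}1\{u'(\hat\beta-\hat\beta^{(k)})\le x\}-\Pr\{u'(\hat\beta-\beta)\le x\}\Big|\to0\tag{4}$$
in probability. This is the property that justifies percentile intervals from a single chain. The following lemma is the counterpart of He and Hu's Lemma 1 for increasing dimension.

**Lemma 1.** *Suppose that $h\to0$ and $K_n/\|A\|^2\to\infty$. Suppose that the empirical distribution of the $z_i$ converges in probability, weakly and in second moment, to the law of $\psi(e)$. Then, for any contrast, the empirical distribution of $K_n$ consecutive values of $u'Z_k$ converges in the same sense to $N(0,\sigma^2/\gamma^2)$.*

### 2.3 Smooth Scores in Increasing Dimension

For losses that are not strongly convex, the design must supply curvature. We measure this by
$$\omega(R)=\sup\Big\{\sum_i\min(|t_i|,1)\,w_i^2:\ t,w\in V,\ |t|\le R,\ |w|=1\Big\}.$$
Our conditions are as follows.

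(C1) $\psi$ is nondecreasing, $\psi'$ and $\psi''$ are bounded, and $\psi''$ is Lipschitz.

(C2) $E\psi(e)=0$, $\sigma>0$, $\gamma>0$, and $E\exp\{c|\psi(e)|\}<\infty$ for some $c>0$.

(C3) $h\log^{10}n\to0$ and $ph\max_{i,j}x_{ij}^2=O(1)$.

(C4) $B\ge p^{1/2}\log^2n$, and either (a) $\inf\psi'>0$, in which case $B=\infty$ is allowed, or (b) $\omega(B\log 2p)\to0$.

**Theorem 1.** *Under (C1)–(C4), with probability tending to one, all the equations (2) have unique roots, and*
$$\sup_{k\ge\log^4n}\Delta_k=O_P(T_nH),\qquad T_n=\min\{\log^2(2p),\ \|A\|^2+hH\log^{10}n\}.\tag{5}$$

The theorem does not require $H$ to be small. Even when the total error diverges, the error per coordinate is $O_P(h\log^2 2p)$, which tends to zero.

**Corollary 1.** *Assume (C1)–(C4), $k_n\ge\log^4n$, and $K_n/\|A\|^2\to\infty$, with no upper bound on $k_n$ or $K_n$.*

*(a) If $T_nH\to0$, in particular if $\|A\|=O(1)$ and $H\to0$, then MCMB is consistent for every contrast. The chain average of $\{u'(\hat\beta^{(k)}-\hat\beta)\}^2$ also converges in probability to $\sigma^2/\gamma^2$.*

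*(b) Without any further condition, there are nonrandom sets $J_n\subset\{1,\dots,p\}$ with $|J_n|/p\to1$ such that MCMB is consistent for the coefficient $\beta_{j_n}$ whenever $j_n\in J_n$.*

*Remark 1.* For every design, $\omega(R)\le Rh^{1/2}$ and $x_{ij}^2\le h$. Random designs do much better. Suppose that, before scaling, the rows are iid, independent of the errors, and uniformly sub-Gaussian, and that their second-moment matrix has eigenvalues bounded away from zero and infinity. Let
$$p=o(n/\log^{10}n),\qquad p^{1/2}\log^2n\le B=o(n^{1/2}/\log 2p).$$
Then the eigenvalue assumption, (C3), and (C4)(b) hold in probability, and $H=O_P(p^2/n)$. The Appendix verifies this. Corollary 1(b) therefore covers bounded smooth scores in nearly proportional dimension.

### 2.4 General Convex Losses in Fixed Dimension

When $p$ is fixed, smoothness and exponential moments can be dropped. It is enough to assume a condition of the kind used for asymptotic normality by Bai, Rao, and Wu (1992).

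(C5) $\psi$ is nondecreasing, $E\psi(e)=0$, $0<\sigma<\infty$, $\gamma$ exists and is positive, and $E\{\psi(e+x)-\psi(e)\}^2\to0$ as $x\to0$.

Under the usual assumptions on the error distribution, (C5) admits Huber's score, $L_q$ regression, and regression quantiles.

**Theorem 2.** *Let $p$ be fixed, and assume (C5), $B\to\infty$, and $B^2h\to0$. With probability tending to one, all the equations (2) have roots. For any choice of roots and any $k_n\to\infty$,*
$$\sup_{k\ge k_n}\Delta_k\to0\quad\text{in probability}.$$
*Moreover, MCMB is consistent for every contrast and every $K_n\to\infty$.*

### 2.5 Length of the Original Chain

For a bounded score, screening is so rare that these results also describe very long runs of the original algorithm.

**Corollary 2.** *Let $\psi$ be bounded. There is a constant $c>0$ such that the screened and original chains agree for $K$ sweeps with $P_*$-probability at least $1-K2^pe^{-cB^2}$. Consequently:*

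*(a) Corollary 1 holds for the original algorithm if $\log(k_n+K_n)=o(B^2)$ for some $B$ satisfying (C4).*

*(b) For fixed $p$ and under (C5), the original algorithm is consistent for every contrast if $k_n,K_n\to\infty$ and $\log(k_n+K_n)=o(1/h)$.*

*Remark 2.* When $h=O(1/n)$, part (b) allows every length $e^{o(n)}$. This scale cannot be enlarged in general. Suppose that $\psi$ is constant on each side of an interval $[-M,M]$, that $e$ has positive mass on both sides, and that $v_1$ has positive entries. With probability tending to one, a fixed fraction of the residuals lies in each flat part.

If $\bar\psi\le0$, a resample taken entirely from the upper part puts $s_{k1}$ at or above the supremum of the left side of (2). If $\bar\psi>0$, the lower part does the same for the infimum. Such a resample has probability at least $e^{-Cn}$. So, with probability tending to one, the original algorithm meets within $e^{2Cn}$ sweeps an equation that has no root or a half-line of roots.

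## 3. BIAS AND MAXIMUM LIKELIHOOD ESTIMATORS

When $H$ does not tend to zero, both the estimator and the chain can be biased, and consistency depends on whether the two biases agree. For a contrast $u$, let $a=XQ^{-1}u$, which is a unit vector in $V$. Define
$$\lambda=\sum_ia_ih_i,\qquad \alpha_1=\frac{\sigma^2E\psi''(e)}{2\gamma^3},\qquad\alpha_2=\frac{E\psi(e)\psi'(e)}{\gamma^2}.$$

**Theorem 3.** *Assume (C1)–(C4), $\|A\|=O(1)$, and $hH^2\log^{10}n\to0$. Then, for any contrast,*
$$\sup_{k\ge\log^4n}E_*\{u'(\hat\beta-\hat\beta^{(k)}-Z_k)+\alpha_1\lambda\}^2\to0\quad\text{in probability},\tag{6}$$
$$u'(\hat\beta-\beta)-(\alpha_1-\alpha_2)\lambda\to N(0,\sigma^2/\gamma^2)\quad\text{in distribution}.\tag{7}$$
*For $k_n\ge\log^4n$ and $K_n\to\infty$, MCMB is consistent for $u$ if and only if*
$$(2\alpha_1-\alpha_2)\lambda\to0 .\tag{8}$$

The bias of the estimator in (7) goes back to Huber (1973) and Mammen (1989); we rederive it under our conditions. The new statements are (6) and (8).

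Consider a balanced design whose column space contains the constant vector. The growth condition of Theorem 3 then reads $p=o(n^{3/5}/\log^2n)$. Every contrast has $|\lambda|\le H^{1/2}=O(p/n^{1/2})$. The mean response at the centroid of the design has $a_i=n^{-1/2}$ and $\lambda=p/n^{1/2}$. This gives the following dichotomy.

**Corollary 3.** *For such designs, under the conditions of Theorem 3, MCMB is consistent for all contrasts if and only if $p^2/n\to0$ or*
$$\sigma^2E\psi''(e)=\gamma E\psi(e)\psi'(e).\tag{9}$$
*If $E\psi''(e)\ne0$ and $p^2/n$ is bounded away from zero, then $\Delta_k$ is of exact order $p^2/n$ in probability, uniformly in $k\ge\log^4n$.*

The last assertion combines (5) with (6) at the centroid. For an example, take $\psi(x)=2x+1-\cos x$ and $e=\pm2\pi$ with equal probabilities. Then $E\psi''=1$ and $E\psi\psi'=0$, so (9) fails. Thus neither the order $H$ in Theorem 1 nor the condition $H\to0$ in Corollary 1(a) can be improved in general.

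Identity (9) holds when $\psi$ is odd and the errors are symmetric. It also holds for maximum likelihood without symmetry. If $\psi=-f'/f$ for the error density $f$, integration by parts gives $\gamma=\sigma^2$ and $E\psi''=E\psi\psi'$. In that case MCMB is consistent for every contrast throughout the range of Theorem 3. This includes contrasts with $\alpha_1\lambda\not\to0$, for which the centered normal approximation is inconsistent.

## 4. DISCUSSION AND CONCLUSIONS

Under our conditions, the error of MCMB does not accumulate along the chain, and for smooth scores it is controlled by the sum of squared leverages. We close with the limits of these results.

1. In increasing dimension we assume more about the score than He and Hu did in fixed dimension, namely bounded derivatives, one more derivative, and an exponential moment. Theorem 2 needs none of these. Regression quantiles with increasing $p$ remain untreated.
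2. Our convergence statements are in probability, for designs that may change with $n$. Property (P4) of He and Hu was stated almost surely.
3. We do not know whether (9) ensures consistency for every contrast beyond the range of Theorem 3. There we have only Corollary 1(b). The powers of $\log n$ have not been optimized.
4. Heteroscedastic errors, nonconvex losses, and second-order accuracy are outside the scope of this article.

## APPENDIX: PROOFS OF MAIN RESULTS

Put $L=\log n$ and $\ell=2+\lfloor\log_2p\rfloor$. Positive constants $c$ and $C$ may change from line to line and do not depend on $n$, $p$, or $k$. We take $n$ large. Products and scalar functions of vectors in $R^n$ act coordinatewise. We write $|\cdot|_\infty$ for the maximum norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|U\|_q=(E_*|U|^q)^{1/q}$.

We use the following elementary facts, for $t\in V$ and $g\in R^n$:
$$|t_i|\le h_i^{1/2}|t|,\qquad |x_i|^2\le\kappa h_i,\qquad \|P\operatorname{diag}(g)P\|_F^2\le\sum_ig_i^2h_i,$$
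$$\sum_j\langle v_j,g\rangle^2\le\kappa|g|^2,\qquad \sum_j\langle v_j,t\rangle^2\ge|t|^2/\kappa .$$
Also, a quadratic form with symmetric matrix $S$, in independent centered variables with bounded fourth moments, has variance at most $C\|S\|_F^2$.

For a path $w=(w_0,\dots,w_p)$ of scalars or vectors, define
$$\|w\|_D^2=|w_0|^2+\sum|w_{j'}-w_j|^2,$$
where the sum runs over the dyadic intervals $(j,j']=(q2^m,(q+1)2^m]\subset(0,p]$, with integers $q,m\ge0$. For a path in $R^n$, let $w(i)$ be the path of the $i$th coordinate, so that $\|w\|_D^2=\sum_i\|w(i)\|_D^2$. A *sweep path* is a path in $V$ with $d_j=d_{j-1}+\delta_jv_j$. We write $\delta=(\delta_1,\dots,\delta_p)'$.

**Lemma A.1.** *Every path satisfies $\max_j|w_j|^2\le\ell\|w\|_D^2$, and every path in $R^n$ satisfies*
$$\sum_{j=1}^p\langle v_j,w_j\rangle^2\le\kappa\ell\|w\|_D^2.\tag{A.1}$$
*For a sweep path, $\|d\|_D^2\le|d_0|^2+\kappa\ell|\delta|^2$ and $|\delta|+\max_j|d_j|\le C(|d_0|+|d_p|)$. Finally, $\|A\|\le\kappa\ell$.*

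*Proof.* The binary expansion of $j$ splits $(0,j]$ into at most $\ell-1$ dyadic intervals, so Cauchy–Schwarz gives the first claim. Apply it to the scalar path $(\langle v_j,w_q\rangle)_{q=0}^p$ and sum over $j$ to get (A.1).

An increment of a sweep path over an interval $I$ has squared norm between $\kappa^{-1}\sum_I\delta_j^2$ and $\kappa\sum_I\delta_j^2$. Dyadic intervals of equal length are disjoint, and the bounds for sweep paths follow. Since $(A\delta)_j=\langle v_j,d_j-d_0\rangle$, (A.1) gives $|A\delta|\le\kappa\ell|\delta|$. ∎

**Lemma A.2.** *Let $F$ be convex and twice continuously differentiable on $V$, with gradient $G$, $F(0)=0$, and $G(0)=0$. Suppose that on the ball $|t|\le R$ its Hessian has eigenvalues in $[c_0,C_0]$, where $c_0>0$, and is within $\epsilon$ of $\gamma I$ in operator norm. The following hold with constants depending only on $c_0,C_0,\gamma,\kappa$.*

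*(a) For a sweep path in the ball, put $\eta_j=\langle v_j,G(d_j)\rangle$ and $T=\|A\|^2+\ell^2\epsilon^2$. Then*
$$F(d_p)+c|\delta|^2+c|d_0|^2/T\le F(d_0)+C|\eta|^2.\tag{A.2}$$
*One can always take $T\le C\ell^2$.*

*(b) Let $|\tilde s_k|\le B$ for all $k$, and let $R=\infty$ or $R/(\ell B)$ be sufficiently large. Then successive sweep paths, started at zero, are uniquely determined by $\langle v_j,G(t_{kj})\rangle=\tilde s_{kj}$. They satisfy $|t_{kj}|\le C\ell B$, and their endpoints $t_k=t_{kp}$ satisfy*
$$|t_k|^2\le C\sum_{\tau=1}^k(1-c/\ell^2)^{k-\tau}|\tilde s_\tau|^2.\tag{A.3}$$

*Proof.* (a) Strong convexity gives $F(d_{j-1})\ge F(d_j)-\delta_j\eta_j+c_0\delta_j^2/2$. Hence
$$F(d_j)+c_0\delta_j^2/4\le F(d_{j-1})+\eta_j^2/c_0.\tag{A.4}$$
Put $w_j=G(d_j)-G(d_0)-\gamma(d_j-d_0)$. The map $G-\gamma I$ is $\epsilon$-Lipschitz on the ball, so $\|w\|_D^2\le\kappa\ell\epsilon^2|\delta|^2$. Moreover,
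$$\langle v_j,G(d_0)\rangle=\eta_j-\gamma(A\delta)_j-\langle v_j,w_j\rangle .$$
By (A.1) and $|G(d_0)|\ge c_0|d_0|$, we obtain $|d_0|^2\le C(|\eta|^2+T|\delta|^2)$. Combine this with the sum of (A.4) over $j$, using $T\ge1$, to get (A.2). The choice $\epsilon=C_0+\gamma$ gives $T\le C\ell^2$.

(b) We use induction over the updates. On the ball, $F(t)$ is comparable to $|t|^2$. As long as the path has remained in the ball, (A.2) gives (A.3) for the completed sweeps. Then (A.4) bounds the current point by $C\ell B$.

At that point, the left side of the next equation is at most $C\ell B$ in absolute value. It is monotone along the coordinate line and increases at rate at least $c_0$ inside the ball. It therefore has a unique root within distance $C\ell B$, and this root is again in the ball. ∎

We next describe the autoregression. On $V$, put $\Pi_j=I-v_jv_j'$ and $\Pi=\Pi_p\cdots\Pi_1$. Any sweep path with $f_j=\langle v_j,d_j\rangle$ satisfies $d_j=\Pi_jd_{j-1}+f_jv_j$. Since $\Pi_j\Pi_j'+v_jv_j'=I$, there is a matrix $\Gamma$, depending only on $X$, such that
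$$d_p=\Pi d_0+\Gamma f,\qquad \Pi\Pi'+\Gamma\Gamma'=I,\qquad\|\Pi\|^2\le1-c/\|A\|^2.\tag{A.5}$$
The last bound is (A.2) with $F(t)=\gamma|t|^2/2$ and $\eta=0$.

Thus the sweep paths defined by $\gamma\langle v_j,y_{kj}\rangle=s_{kj}$ have a stationary version, and $y_k=y_{kp}$ equals $XZ_k$. Each $y_{kj}$ is a linear function of the whole array $s$. The identity $\Pi_j\Pi_j'+v_jv_j'=I$ telescopes to give
$$y_{kj}=\gamma^{-1}M_{kj}s,\qquad M_{kj}M_{kj}'=P.\tag{A.6}$$
In particular, $y_{kj}$ has covariance $\nu P$ for every $j$, where $\nu=\hat\sigma^2/\gamma^2$.

### Proof of Lemma 1

By passing to subsequences, we may condition on data along which the assumed convergence holds. With $a=XQ^{-1}u$, we have $u'Z_k=\langle a,y_k\rangle$. By (A.6), $\gamma\langle a,y_k\rangle$ is a weighted sum of independent draws $z^*$. The squared weights sum to one and are at most $h$. The squares of the draws are uniformly integrable, so Lindeberg's theorem gives the normal limit. Second moments converge as well, so $\langle a,y_k\rangle^2$ is uniformly integrable.

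The vector $y_k-\Pi^ky_0$ is independent of $y_0$. For bounded Lipschitz $g$, the covariance of $g(\langle a,y_0\rangle)$ and $g(\langle a,y_k\rangle)$ is therefore at most $C\|\Pi\|^k$ in absolute value. By (A.5), the chain average of $g$ has variance $O(\|A\|^2/K_n)\to0$. This proves weak convergence. Truncation and uniform integrability give convergence of the second moment. ∎

For the smooth case, we need some bounds on the original fit. Define
$$\hat t=X(\hat\beta-\beta),\qquad \hat y=P\psi(e)/\gamma,\qquad W=P\operatorname{diag}\{\psi'(r)-\gamma\}P,$$
where $e$ and $r$ denote the vectors of errors and residuals. From now on,
$$F(t)=\sum_i\{\rho(r_i+t_i)-\rho(r_i)\},\qquad G(t)=P\psi(r+t),\qquad t\in V.$$
In the variable $t=X(\hat\beta-\theta)$, equation (2) reads $\langle v_j,G(t_{kj})\rangle=\tilde s_{kj}$.

**Lemma A.3.** *Assume (C1)–(C4), and put $\epsilon_n=Lh^{1/2}+(hH)^{1/2}$.*

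*(a) $|\hat t-\hat y|^2+\|W\|_F^2=O_P(H)$, and $|\hat t|_\infty+|\hat y|_\infty+\|W\|=O_P(\epsilon_n)$.*

*(b) With probability tending to one, the Hessian of $F$ has eigenvalues in a fixed interval $[c_0,C_0]$, $c_0>0$, on a ball of radius $R$. Here $R=\infty$ under (C4)(a), and $R/(\ell B)\to\infty$ under (C4)(b).*

*(c) The $z_i$ satisfy the assumption of Lemma 1, and $\hat\sigma-\sigma=O_P(h^{1/2})$. The conditional subexponential norms of the $s_{kj}$ are $O_P(1)$, uniformly in $j$.*

*Proof.* We use the matrix Bernstein inequality (Tropp 2012, thm. 1.4). For independent centered symmetric $p\times p$ matrices with $\|S_i\|\le M$ and $\|\sum ES_i^2\|\le v$, it states that
$$\Pr\Big(\Big\|\sum S_i\Big\|\ge x\Big)\le2p\exp\{-x^2/(2v+2Mx/3)\}.$$
Let $\xi_i=\psi'(e_i)-\gamma$, and let $P_i$ be the $i$th column of $P$. For $S_i=\xi_iP_iP_i'$, acting on $V$, both $M$ and $v$ are $O(h)$. Hence $W_0=P\operatorname{diag}(\xi)P$ satisfies $\|W_0\|=O_P\{(hL)^{1/2}\}$. Direct calculation gives $E\|W_0\|_F^2\le CH$.

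Under (C4)(b), we can choose $R$ with $R/(\ell B)\to\infty$ and $\omega(2R)\to0$, because $\omega(xR)\le x\omega(R)$ for $x\ge1$. On $|t|\le2R$, the Hessian of $\sum\rho(e_i-t_i)$ is within $\|W_0\|+C\omega(2R)=o_P(1)$ of $\gamma I$. Under (C4)(a), this function is strongly convex everywhere.

Taylor expansion gives
$$|P\psi(e-\hat y)|\le|P(\xi\hat y)|+C|\hat y^2|,$$
and $E|\hat y^2|^2=\sum E\hat y_i^4\le CH$. Next write
$$\gamma P(\xi\hat y)=\sum_{i,i'}P_iP_{ii'}\xi_i\psi(e_{i'}).$$
The diagonal part is the projection of the vector with entries $h_i\xi_i\psi(e_i)$, so its second moment is at most $CH$. Off the diagonal, terms from different unordered pairs are uncorrelated, and they contribute at most $C\sum h_iP_{ii'}^2=CH$.

The gradient at $\hat y$ is thus $O_P(H^{1/2})$. Since $|\hat y|+H^{1/2}=O_P(p^{1/2})=o_P(R)$, convexity and the Hessian bound give $|\hat t-\hat y|=O_P(H^{1/2})$. Then $|\hat t|=O_P(p^{1/2})$, and (b) follows.

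By (C2) and a union bound, $|\hat y|_\infty=O_P(Lh^{1/2})$. Also $|\hat t-\hat y|_\infty\le h^{1/2}|\hat t-\hat y|$. Finally,
$$\|W-W_0\|\le C|\hat t|_\infty,\qquad \|W-W_0\|_F^2\le C\sum h_i\hat y_i^2+Ch|\hat t-\hat y|^2=O_P(H).$$
This proves (a).

For (c), write $\psi(r_i)=\psi(e_i)+g_i$, where $|g_i|\le C|\hat t_i|$. Then $n^{-1}\sum g_i^2=O_P(p/n)=O_P(h)$, which gives the first two claims. Split $s_{kj}$ into the two corresponding centered sums. The first has weights of unit Euclidean norm and resampled variables with an $O_P(1)$ exponential moment. The second has variance $o_P(1)$, and its summands are bounded by $C\max|x_{ij}|h^{1/2}|\hat t|$, which is $O_P(1)$ by (C3). Bernstein's inequality applies to each sum. ∎

### Proof of Theorem 1

Restrict attention to data for which Lemma A.3(b) holds and the $O_P$ bounds of that lemma hold with a fixed constant. This set has probability arbitrarily close to one, so it suffices to prove $\Delta_k\le CT_nH$ on it.

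Any scalar linear function $U$ of $s$ satisfies $\|U\|_q\le Cq\|U\|_2$ for $q\ge2$, by Bernstein's inequality. Minkowski's inequality in $L^{q/2}$ extends this to vector-valued $U$. Taking $q=30L$ gives
$$P_*(|U|>CL\|U\|_2)\le n^{-30}.\tag{A.7}$$

Lemma A.2(b) shows that the chain is well defined. Put $d_{kj}=t_{kj}-y_{kj}$ and $d_k=d_{kp}$, so that $\Delta_k=E_*|d_k|^2$. By (A.3) and (A.6),
$$\sup_k\|d_k\|_4\le C\ell p^{1/2}\le Cn.\tag{A.8}$$

*Step 1: An equation for the difference.* Put $b=\psi''(r)/2$. Suppressing the sweep index, define
$$\zeta_j=\zeta_j^{(1)}+\zeta_j^{(2)}=\langle v_j,Wy_j\rangle+\langle v_j,by_j^2\rangle,$$
$$w_j=\psi(r+y_j+d_j)-\psi(r+d_j)-\psi'(r)y_j-by_j^2 .$$
In a sweep without screening, $\langle v_j,G(y_j+d_j)\rangle=\gamma\langle v_j,y_j\rangle$. Therefore
$$\langle v_j,G(d_j)\rangle=-\zeta_j-\langle v_j,w_j\rangle.\tag{A.9}$$

*Step 2: The forcing term.* By (A.6), $E_*|\zeta^{(1)}|^2\le\nu\kappa\|W\|_F^2\le CH$. With $\mathbf h=(h_1,\dots,h_n)'$, we also have
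$$E_*\zeta_j^{(2)}=\nu\langle v_j,b\mathbf h\rangle,\qquad
\operatorname{var}_*\zeta_j^{(2)}\le C\|P\operatorname{diag}(v_jb)P\|_F^2\le C\sum_ix_{ij}^2h_i.$$
The vector $b\mathbf h$ does not depend on $j$ and has squared norm at most $CH$. Summing over $j$ gives
$$E_*|\zeta|^2\le CH.\tag{A.10}$$

*Step 3: The remainder.* An increment of the path $y(i)$ over an interval $I$ equals $\sum_{j\in I}x_{ij}(Z_k-Z_{k-1})_j$. The covariance of $Z_k-Z_{k-1}$ has bounded norm. Hence $E_*\|y(i)\|_D^2\le C\ell h_i$.

Let $m=\lceil L^{7/2}\rceil$ and fix $k\ge2m$. Let $\mathcal E_k$ be the event that $|d_{k-2m}|\le n^{10}$ and that, in every sweep $\tau\in(k-2m,k]$ and for all $i$ and $j$,
$$|s_\tau|+|y_j|\le CLp^{1/2},\qquad y_j(i)^2\le CL^2h_i,$$
$$\|y(i)\|_D^2\le CL^3h_i,\qquad|\zeta^{(1)}|^2\le CL^2H .$$
Each of these requirements concerns Euclidean norms of linear functions of $s$. Thus (A.7) and (A.8) give $P_*(\mathcal E_k^c)\le n^{-20}$, uniformly in $k$. On $\mathcal E_k$, none of these sweeps is screened, and their paths $d$ lie in the ball of Lemma A.3(b).

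Regard the $i$th coordinate of $w_j$ as a function of the two scalars $y=y_j(i)$ and $d=d_j(i)$. It vanishes at the origin. By (C1), its derivative in $d$ is bounded by $C|y|$, and its derivative in $y$ by $C(|d|+y^2)$. Write $\bar y_i$ and $\bar d_i$ for the maximum absolute values of $y(i)$ and $d(i)$. On $\mathcal E_k$, using $\bar d_i^2\le\ell\|d(i)\|_D^2$,
$$\begin{aligned}\|w(i)\|_D^2&\le C\{\bar y_i^2\|d(i)\|_D^2+(\bar d_i^2+\bar y_i^4)\|y(i)\|_D^2\}\\&\le C\{L^4h\|d(i)\|_D^2+L^7h_i^3\}.\end{aligned}$$
Lemma A.1 now yields
$$\sum_j\langle v_j,w_j\rangle^2\le Ch\{L^5|d_0|^2+L^6|\delta|^2+L^8H\},\tag{A.11}$$
where $d_0$ and $\delta$ are the starting point and steps of the current sweep. In the same way, $|\zeta^{(2)}|^2\le C\ell\sum\bar y_i^2\|y(i)\|_D^2$. Hence $|\zeta|^2\le CL^6H$ on $\mathcal E_k$.

*Step 4: Contraction.* Insert (A.9) and (A.11) into (A.2). Since $T\le CL^2$ and $hL^8\to0$, the terms in $|d_0|^2$ and $|\delta|^2$ are absorbed by the left side. On $\mathcal E_k$, the endpoints of the sweeps therefore satisfy
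$$F(d_\tau)\le(1-c/T)F(d_{\tau-1})+C(|\zeta_\tau|^2+H),\qquad k-2m<\tau\le k.\tag{A.12}$$

We use (A.12) twice. First take $T=C\ell^2$. The factor $(1-c/L^2)^m$ is eventually smaller than any given power of $1/n$, while $H\ge1/n$. It follows that $|d_\tau|^2\le CL^8H$ for $k-m\le\tau\le k$.

By Lemma A.1, the last $m$ sweep paths then lie in a ball of radius $CL^4H^{1/2}$ about zero. Under (C4)(b), we intersect this ball with the ball of radius $R$. The Hessian of $F$ at $t$ is within $\|W\|+Ch^{1/2}|t|$ of $\gamma I$. For these sweeps we may therefore take
$$\epsilon^2\le C(L^2h+L^8hH),\tag{A.13}$$
and (A.12) holds with $T=CT_n$. Iterating it over the last $m$ sweeps gives
$$|d_k|^21_{\mathcal E_k}\le CH+C\sum_{\tau=k-m+1}^k(1-c/T_n)^{k-\tau}(|\zeta_\tau|^2+H).$$
By (A.10), the expectation is at most $CT_nH$. By (A.8), $E_*|d_k|^21_{\mathcal E_k^c}\le Cn^{-8}\le H$. Hence $\Delta_k\le CT_nH$ for every $k\ge2m$, and $2m\le L^4$ for large $n$. ∎

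### Proof of Corollary 1

We have
$$u'(\hat\beta-\hat\beta^{(k)})=u'Z_k+\langle a,d_k\rangle,\qquad u'(\hat\beta-\beta)=\langle a,\hat t\rangle.$$
Lindeberg's theorem gives $\langle a,\hat y\rangle\to N(0,\sigma^2/\gamma^2)$. By Lemma 1, both (4) and convergence of the second moment follow once
$$U(u)=\langle a,\hat t-\hat y\rangle^2+K_n^{-1}\sum_{k=k_n+1}^{k_n+K_n}\langle a,d_k\rangle^2$$
tends to zero in probability. Theorem 1 and Lemma A.3 give $U(u)=O_P(T_nH)$, proving (a).

For (b), let $u^{(j)}$ be the normalized $j$th coordinate vector, and let $a^{(j)}=XQ^{-1}u^{(j)}$. Then $\sum_j\langle a^{(j)},t\rangle^2\le\kappa^2|t|^2$ on $V$. Hence
$$p^{-1}\sum_jU(u^{(j)})=O_P(T_nH/p)=o_P(1).$$
The average over $j$ of $E\min\{1,U(u^{(j)})\}$ is therefore bounded by some $\varepsilon_n\downarrow0$. Take $J_n$ to be the set of $j$ for which this expectation is at most $\varepsilon_n^{1/2}$. ∎

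### Verification of Remark 1

An $N\times p$ matrix with independent isotropic sub-Gaussian rows has all its singular values within $Cp^{1/2}+x$ of $N^{1/2}$, with probability at least $1-2e^{-cx^2}$ (Vershynin 2012, thm. 5.39). Apply this to the standardized rows. The case $N=n$ gives the eigenvalue assumption and shows that the unscaled columns have length of order $n^{1/2}$.

For any given $N=N_n$, a union bound over sets $I$ of $N$ rows gives, with probability tending to one,
$$\max_{|I|\le N}\ \sup_{w\in V,|w|=1}\ \sum_{i\in I}w_i^2\le C\{p+N\log(en/N)\}/n .$$
Taking $N=1$ gives $h=O_P\{(p+L)/n\}$. Also $\max x_{ij}^2=O_P(L/n)$, so (C3) follows. The fourth moment of the norm of an unscaled row is $O(p^2)$, so $H=O_P(p^2/n)$.

For $R=o(n^{1/2})$, take $N=\lceil Rn^{1/2}\rceil=o(n)$. If $|t|\le R$, at most $N$ coordinates of $t$ exceed $R/N^{1/2}=o(1)$ in absolute value. The displayed bound then gives $\omega(R)\to0$ in probability. ∎

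### Proof of Theorem 2

Choose $R$ with $B=o(R)$ and $R^2h\to0$. For $t\in V$, put
$$\Psi(t)=P\{\psi(e+t)-\psi(e)\}-\gamma t .$$
We first show that
$$\sup_{|t|\le R}|\Psi(t)|/(1+|t|)=o_P(1),\tag{A.14}$$
even if each $\psi(e_i+t_i)$ is replaced by an arbitrary subgradient of $\rho$. We apply the usual convexity argument at all dyadic scales at once.

Uniformly over nonrandom $|t|\le4R$, we have $|t|_\infty\to0$. By (C5), $|E\Psi(t)|\le o(1)|t|$ and
$$E|\Psi(t)-E\Psi(t)|^2\le\sum_ih_iE\{\psi(e_i+t_i)-\psi(e_i)\}^2=o(1).$$
Fix a small $\varepsilon>0$ and an $\varepsilon$-net of the ball $|w|\le2$ in $V$, with cardinality bounded in $n$. Since $\sum4^{-m}<\infty$, Chebyshev's inequality shows that, with probability tending to one, $2^{-m}|\Psi(2^mw)|\le\varepsilon$ at every net point and for every $1\le2^m\le2R$.

The map $w\mapsto\gamma w+2^{-m}\Psi(2^mw)$ is monotone. Let $|w|\le1$ and $g=2^{-m}\Psi(2^mw)\ne0$. Choose a net point $\tilde w$ within $\varepsilon$ of $w+\varepsilon^{1/2}g/|g|$. Monotonicity gives
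$$0\le\gamma|\tilde w-w|^2+\varepsilon|\tilde w-w|-\langle g,\tilde w-w\rangle\le C\varepsilon-(\varepsilon^{1/2}-\varepsilon)|g| .$$
Thus $|g|\le C\varepsilon^{1/2}$, which proves (A.14).

By convexity, (A.14) implies $|\hat t-\hat y|=o_P(1)$. It follows that every subgradient $G(t)$ of $F$ satisfies
$$|G(t)-\gamma t|\le\epsilon(1+|t|)\quad\text{for }|t|\le R/2,\qquad\epsilon=o_P(1).\tag{A.15}$$
Also $|\hat t|_\infty=o_P(1)$. When $|\hat t|_\infty\le\varepsilon$, we have $|\psi(r_i)-\psi(e_i)|\le\psi(e_i+\varepsilon)-\psi(e_i-\varepsilon)$. Thus (C5) gives $n^{-1}\sum\{\psi(r_i)-\psi(e_i)\}^2=o_P(1)$, and Lemma 1 applies. The uniform integrability argument in its proof applies to each $s_{kj}$ as well. Since $B\to\infty$, this gives $\|s_k-\tilde s_k\|_2=o_P(1)$.

Consider an update from a point $t$ with $|t|=O(B)$. By (A.15) and monotonicity, roots exist and all lie within $C(1+|t|+|\tilde s_k|)$ of $t$. At a root, $\langle v_j,G(t_{kj})\rangle=\tilde s_{kj}$ for some subgradient. Because $p$ is fixed, (A.5) gives
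$$|t_k-\Pi t_{k-1}-\Gamma\tilde s_k/\gamma|\le C\epsilon(1+|t_{k-1}|+|\tilde s_k|),\qquad\|\Pi\|\le1-c .$$
For small $\epsilon$, therefore,
$$|t_k|\le(1-c/2)|t_{k-1}|+C(1+|\tilde s_k|).$$
By induction $|t_k|\le CB$, so these inequalities hold for all $k$. They also give $\sup_k\|t_k\|_2=O_P(1)$. Subtracting the recursion for $y_k$ yields
$$\|d_k\|_2\le(1-c)\|d_{k-1}\|_2+o_P(1)$$
uniformly in $k$, with initial value $\|y_0\|_2=O_P(1)$. This proves the bound on $\Delta_k$. Consistency follows as in Corollary 1. ∎

### Proof of Corollary 2

For bounded $\psi$, Hoeffding's inequality gives $E_*\exp(cs_{kj}^2)\le2$. The coordinates of $s_k$ are independent, so $P_*(|s_k|>B)\le2^pe^{-cB^2}$. A union bound gives the first assertion. Part (a) follows because $p=o(B^2)$. For (b), apply Theorem 2 with $B$ chosen so that $\log(k_n+K_n)=o(B^2)$ and $B^2h\to0$. ∎

### Proof of Theorem 3

The assumptions imply $hHL^{10}\to0$, $T_n=O(1)$, and $\epsilon_n(1+H^{1/2})\to0$.

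*The chain.* Restrict the data as in the proof of Theorem 1. Put
$$\mu=\nu P(b\mathbf h)/\gamma,\qquad \chi_{\tau j}=\gamma\langle v_j,d_{\tau j}\rangle+\zeta_{\tau j}.$$
By Step 2 of that proof,
$$\gamma\langle v_j,d_{\tau j}+\mu\rangle=\chi_{\tau j}-(\zeta_{\tau j}-E_*\zeta_{\tau j}).\tag{A.16}$$
On $\mathcal E_\tau$, equation (A.9) gives $\chi_j=-\langle v_j,w_j+G(d_j)-\gamma d_j\rangle$. By Lemma A.1, (A.11), and (A.13),
$$|\chi_\tau|^2\le C(hL^6+hHL^{10})(|d_{\tau-1}|^2+|d_\tau|^2)+ChHL^8 .$$
The complement of $\mathcal E_\tau$ is negligible, since $\|\chi_\tau\|_4\le Cn^2$. Hence
$$\sup_{\tau>2m}E_*|\chi_\tau|^2\le ChL^{10}(H+H^2)+o(1)\to0.\tag{A.17}$$

We next show that
$$\sup_{|g|=1}\operatorname{var}_*(g'\zeta)\to0.\tag{A.18}$$
For a nonrandom array $\dot s$ of unit Euclidean norm, let $\dot y$ be the sweep path obtained from (A.6) with $\dot s$ in place of $s$. Then $|\dot y_j|\le1/\gamma$, so $\|\dot y\|_D^2\le CL$ by Lemma A.1.

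The variable $g'\zeta^{(1)}$ is linear in $s$. By (A.1), its coefficient vector has norm
$$\sup_{\dot s}\sum_jg_j\langle v_j,W\dot y_j\rangle\le CL\|W\|\to0 .$$
The variable $g'\zeta^{(2)}$ is a quadratic form $s'Ss$ with $S$ symmetric, and
$$|Ss|=\sup_{\dot s}\sum_jg_j\langle v_j,by_j\dot y_j\rangle .$$
Lemma A.1 gives $\|y(i)\dot y(i)\|_D^2\le4\ell\|y(i)\|_D^2\|\dot y(i)\|_D^2$. By (A.1), then, $|Ss|^2\le CL^3\max_i\|y(i)\|_D^2$. The moment bound preceding (A.7), with $q=L$, gives $E_*\max_i\|y(i)\|_D^2\le CL^3h$. Therefore
$$\operatorname{var}_*(s'Ss)\le C\|S\|_F^2\le CE_*|Ss|^2\le CL^6h\to0,$$
which proves (A.18).

Now apply (A.5) to the sweep paths $d_{\tau j}+\mu$, using (A.16):
$$d_k+\mu=\Pi^m(d_{k-m}+\mu)+\gamma^{-1}\sum_{\tau=k-m+1}^k\Pi^{k-\tau}\Gamma\{\chi_\tau-(\zeta_\tau-E_*\zeta_\tau)\}.$$
Here $\|\Pi\|\le1-c$ and $\|\Gamma\|\le1$. By (A.8), (A.17), and (A.18), $\|\langle a,d_k+\mu\rangle\|_2\to0$ uniformly in $k\ge3m$.

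It remains to evaluate
$$\langle a,\mu\rangle=\frac{\hat\sigma^2}{2\gamma^3}\sum_ia_ih_i\psi''(r_i).$$
Since $\sum|a_i|h_i\le H^{1/2}$, replacing $r_i$ by $e_i$ and $\hat\sigma$ by $\sigma$ costs $O_P(\epsilon_nH^{1/2})$. The resulting expression has mean $\alpha_1\lambda$ and variance $O(h^2)$. This proves (6).

*The estimator.* Expanding $\langle a,\psi(e-\hat t)\rangle=0$ gives
$$\gamma\langle a,\hat t-\hat y\rangle=-\langle a,\xi\hat t\rangle+\tfrac12\langle a,\psi''(e)\hat t^2\rangle+O(|\hat t|_\infty|\hat t^2|).$$
By Lemma A.3 and its proof, the three quantities $|W_0(\hat t-\hat y)|$, $|\hat t^2-\hat y^2|$, and $|\hat t|_\infty|\hat t^2|$ are $O_P(\epsilon_nH^{1/2})$. We may therefore drop the remainder and replace $\hat t$ by $\hat y$ on the right.

The variable $\langle a,\xi\hat y\rangle$ has mean $\lambda E(\psi\psi')/\gamma$, and $\langle a,\hat y^2\rangle$ has mean $\lambda\sigma^2/\gamma^2$. Both have variance at most $C\sum a_i^2P_{ii'}^2\le Ch$. With $\phi_i=\psi''(e_i)-E\psi''(e_i)$, the remaining term is a multiple of
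$$\sum_{i,i',i''}a_iP_{ii'}P_{ii''}\phi_i\psi(e_{i'})\psi(e_{i''}).$$

The terms with $i'=i$ or $i''=i$ have a sum whose expected absolute value is at most $C\sum|a_i|h_i^{3/2}\le C(hH)^{1/2}$. In the terms with $i'=i''\ne i$, write $\psi^2=\sigma^2+(\psi^2-\sigma^2)$. This leaves three sums of products of independent centered variables, indexed by one, two, and three distinct observations. Each has second moment at most $C\sum a_i^2h_i^2\le Ch^2$. Consequently
$$\langle a,\hat t\rangle=\langle a,\hat y\rangle+(\alpha_1-\alpha_2)\lambda+o_P(1),$$
which gives (7).

By (6), (7), and Lemma 1, the left side of (4) differs by $o_P(1)$ from the Kolmogorov distance between $N(-\alpha_1\lambda,\sigma^2/\gamma^2)$ and $N((\alpha_1-\alpha_2)\lambda,\sigma^2/\gamma^2)$. That distance tends to zero exactly when (8) holds. ∎
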